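\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\boundC}{\partial\mathcal{C}}
\newcommand{\intC}{\text{Int}(\mathcal{C})}
\newcommand{\goal}{\mathbf{x}}

\title{\LARGE \bf
Exact Conditions and a Short Proof for CLF-CBF Feasibility \\ of Fully Actuated Lagrangian Systems in Ellipsoids
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of a corrected form of the feasibility theorem of Barbosa, Lindemann, Dimarogonas and Tumova. The theorem concerns a fully actuated Lagrangian system, with unbounded inputs, that must reach an interior point of an ellipsoid without leaving the ellipsoid. It asserts that, for each safe initial state, a quadratic Control Lyapunov Function (CLF) constraint and a second-order Control Barrier Function (CBF) constraint can be tuned so that the quadratic program (QP) combining them is feasible.
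We show that this is true exactly when two conditions hold: the quadratic function is indeed a CLF, and the velocity that minimizes it does not point outwards at any boundary point. The second condition is missing from the original statement, to which we give a planar counterexample.
Under the two conditions, one feedback-linearizing proportional-derivative law meets both constraints at every state of the initial Lyapunov sublevel set whose position is in the ellipsoid. The proof consists of choosing three gains and needs no case analysis.
\end{abstract}

\section{INTRODUCTION}

A robot can cross a cluttered workspace by visiting a list of waypoints, staying in an obstacle-free convex region on each leg. Progress along a leg can be encoded by a Control Lyapunov Function (CLF) and containment by a Control Barrier Function (CBF). Both give affine constraints on the input, so a quadratic program (QP) can select the control \cite{ames2017}. Unless one constraint is relaxed, this controller exists only where the two are compatible.

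Barbosa, Lindemann, Dimarogonas and Tumova \cite{barbosa2020} developed this scheme for fully actuated Lagrangian systems with unbounded inputs, using ellipsoids as regions. Their main result \cite[Thm.~1]{barbosa2020} states that suitable rate functions make the QP always feasible. Their argument separates cases according to the relative position of the two constraint normals, and then shapes the rate functions around the states where the normals are opposite. The goal of this paper is to replace that argument with a direct computation. The statement itself needs a correction, since it is false for some of the Lyapunov functions that it allows.

Compatibility has since been studied from several directions. In \cite{mestres2024}, it is tested inside a motion planner by solving auxiliary optimization problems. In \cite{choi2025}, a CLF compatible with a given CBF is constructed under minimum phase conditions. For linear systems with affine constraints, \cite{mestres2026} characterizes the stabilizing linear feedbacks that satisfy high-order CBF inequalities globally. In our setting the boundary is curved, and the CLF is prescribed.

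The works closest to our argument steer the velocity towards a safe reference. This is the principle of \cite{molnar2021}. Safe backstepping \cite[Sec.~V]{taylor2022} observes that, if the reference is also stabilizing, such steering helps a CLF and a CBF at once. The barrier there is redesigned to be quadratic in the velocity error, so the QP differs from that of \cite{barbosa2020}. In \cite[Prop.~III.6, Thm.~IV.2]{alyaseen2025}, second-order barrier inequalities for half-spaces are met by a proportional-derivative (PD) input aimed at an interior point, with no CLF constraint. We borrow these ideas, together with the composite velocity error familiar from \cite{slotine1987}.

Our approach is to write down one PD law and check that it satisfies both constraints. This works whenever the quadratic function is a CLF and its minimizing velocity does not point out of the ellipsoid on the boundary (Theorem~\ref{th:main}). If either condition fails, the conclusion of \cite[Thm.~1]{barbosa2020} fails for some safe initial state (Theorem~\ref{th:converse}). The short proof therefore covers every Lyapunov matrix, ellipsoid and target for which that conclusion holds for all safe initial states. It uses neither the converse nor any result of \cite{barbosa2020}.

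\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\intC$ and $\boundC$ for the interior and boundary of $\setC$. An extended class $\mathcal{K}$ function is continuous, strictly increasing and zero at zero. As in \cite{barbosa2020}, primes are labels and never denote derivatives. Proofs are collected in the appendix.

The system is
\begin{equation}\label{eq:system}
    \dot p = v, \qquad \dot v = f(p,v) + g(p,v)u,
\end{equation}
where $p,v,u\in\Real^n$, the maps $f,g$ are locally Lipschitz, and $g(p,v)$ is invertible. Any acceleration $\dot v$ is produced by the input $u=g^{-1}(\dot v-f)$. A \emph{trajectory} is a continuously differentiable solution of \eqref{eq:system}.

\subsection{Control Lyapunov Functions}

Fix a target $\goal\in\Real^n$ and let $e:=p-\goal$. The candidate CLF of \cite{barbosa2020} is
\begin{equation}\label{eq:V}
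    V := \frac12 \begin{bmatrix}-e\\ v\end{bmatrix}^T P \begin{bmatrix}-e\\ v\end{bmatrix},
    \qquad P=\begin{bmatrix}P_1&P_2\\P_2^T&P_3\end{bmatrix},
\end{equation}
with $P$ symmetric and positive definite. There $P_2$ is also taken negative definite, which we do not need to assume. For a continuous positive definite function $W_3$ of $(e,v)$, the CLF constraint on $u$ is
\begin{equation}\label{eq:clf}
    \dot V \le -W_3 .
\end{equation}
The function $V$ is a CLF if, for some $W_3$, this constraint can be met at every state.

\subsection{Control Barrier Functions}

An ellipsoid with center $c$ is a set $\setC:=\{p: h(p)\ge0\}$ with
\begin{equation}\label{eq:h}
    h(p) := 1-(p-c)^TA(p-c)
\end{equation}
and $A$ symmetric and positive definite. Put $w:=2A(p-c)$, so that $\dot h=-w^Tv$. Given extended class $\mathcal{K}$ functions $\alpha,\alpha'$, with $\alpha$ differentiable, the high-order construction of \cite{nguyen2016,xiao2019} defines
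\begin{equation*}
    h' := -w^Tv+\alpha(h), \qquad \setC':=\{(p,v):h'\ge0\},
\end{equation*}
and imposes the CBF constraint
\begin{equation}\label{eq:cbf}
    \dot h' = -2v^TAv - w^T\Big(\dot v+\frac{d\alpha}{dh}\,v\Big) \ge -\alpha'(h').
\end{equation}

\begin{defn}
    A state $(p,v)$ is \emph{safe} if $p\in\setC$ and $(p,v)\in\setC'$ for some $\alpha$. A trajectory is \emph{feasible} if it satisfies \eqref{eq:clf} and \eqref{eq:cbf} at all times.
\end{defn}

A state is thus safe when $h>0$, or when $h=0$ and $w^Tv\le0$. It then lies in $\setC'$ for $\alpha(s)=as$ and all large $a$.

\section{Problem Formulation}
\label{sec:problem}

Throughout, $\goal\in\intC$. The controller of \cite{barbosa2020} solves
\begin{equation}\label{eq:qp}
    \min_{u\in\Real^n}\ \tfrac12 u^TH(p,v)u \quad \text{s.t. \eqref{eq:clf} and \eqref{eq:cbf}},
\end{equation}
where the positive definite weight $H$ has no effect on feasibility. For an initial state with Lyapunov value $V_0$, define the compact set
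\begin{equation*}
    \Omega := \{(p,v): p\in\setC,\ V\le V_0\}.
\end{equation*}
A feasible trajectory that starts in $\Omega\cap\setC'$ stays there. Indeed, $V$ does not increase, $h'$ cannot become negative because $\dot h'>0$ wherever $h'<0$, and then $\dot h\ge-\alpha(h)$ gives the same for $h$.

\begin{prob}\label{prob:main}
    Given a safe initial state, find $\alpha,\alpha',W_3$ such that this state lies in $\setC'$ and
    \begin{enumerate}
        \item[(a)] the QP \eqref{eq:qp} is feasible at every point of $\Omega\cap\setC'$;
        \item[(b)] a feasible trajectory from this state exists on $[0,\infty)$.
    \end{enumerate}
\end{prob}

These are the two meanings of ``always feasible'' in \cite[Thm.~1]{barbosa2020}. The proof given there addresses (a), and the conclusions drawn about the closed loop require (b). We treat both.

\section{Solution}
\label{sec:solution}

The idea is to push the velocity towards the value that minimizes $V$ at the current position. This always helps the CLF constraint, and it is consistent with the CBF constraint if that minimizing velocity is itself safe.

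\subsection{Deriving a PD law from the CLF}

Set
\begin{equation*}
    K:=-P_3^{-1}P_2^T,\qquad S:=P_1-P_2P_3^{-1}P_2^T,
\end{equation*}
and $z:=v+Ke$. The Schur complement $S$ is positive definite. Completing the square in \eqref{eq:V} and differentiating, with $\dot e=z-Ke$, gives
\begin{align}
    V &= \tfrac12 e^TSe+\tfrac12 z^TP_3z, \label{eq:square}\\
    \dot V &= -e^TSKe+z^T\big(Se+P_3Kv+P_3\dot v\big). \label{eq:Vdot}
\end{align}
The minimizing velocity is therefore $v=-Ke$, and at this velocity $\dot h$ equals $m(p):=w^TKe$. Our two conditions are
\begin{align}
    y^TSKy&>0 \quad\text{for all } y\neq0, \tag{C1}\label{C1}\\
    m(p)&\ge0 \quad\text{for all } p\in\boundC. \tag{C2}\label{C2}
\end{align}
Condition \eqref{C1} says that $V$ decreases where the input has no effect on $\dot V$, that is, that $V$ is a CLF. An equivalent inequality is imposed within the proof of \cite[Lem.~2]{barbosa2020}. Condition \eqref{C2} is Nagumo's boundary condition \cite{nagumo1942} for $\dot p=-Ke$, and it does not appear in \cite{barbosa2020}.

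We take $\alpha(s)=as$ and $\alpha'(s)=\mu s$, and use the input that produces the PD law
\begin{equation}\label{eq:pd}
    \dot v=-av-\nu e-\mu z .
\end{equation}
Substituting \eqref{eq:pd} into the expression for $\dot h'$ in \eqref{eq:cbf} and adding $\mu h'=\mu(ah-w^Tv)$ cancels all terms linear in $v$:
\begin{equation}\label{eq:key}
    \dot h'+\mu h' = -2v^TAv+\nu\,w^Te+\mu\,(m+ah).
\end{equation}

\subsection{Feasibility of the QP}

Each gain has one task. The gain $a$ makes the last term of \eqref{eq:key} nonnegative, $\nu$ compensates the curvature term $-2v^TAv$, and $\mu$ makes $V$ decrease.

\begin{thm}\label{th:main}
    Consider the system \eqref{eq:system} with $\goal\in\intC$, and suppose that \eqref{C1} and \eqref{C2} hold. For every safe initial state there are $a,\nu,\mu>0$ and a positive definite quadratic form $W_3$ such that, with $\alpha(s)=as$ and $\alpha'(s)=\mu s$, the initial state lies in $\setC'$ and the law \eqref{eq:pd} satisfies \eqref{eq:clf} everywhere and \eqref{eq:cbf} strictly on $\Omega$. In particular, the QP \eqref{eq:qp} is feasible on $\Omega$.
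\end{thm}

\begin{cor}\label{cor:loop}
    With the hypotheses and choices of Theorem~\ref{th:main}, the trajectory of \eqref{eq:pd} from the initial state is feasible on $[0,\infty)$. Every feasible trajectory on $[0,\infty)$ from that state remains in $\Omega\cap\setC'$ and converges exponentially to $(\goal,0)$.
\end{cor}

\subsection{Necessity of the Conditions}

Neither condition can be weakened, even if nonlinear rate functions are allowed and only one part of Problem~\ref{prob:main} is required.

\begin{thm}\label{th:converse}
    Consider the system \eqref{eq:system} with $\goal\in\intC$, and suppose that \eqref{C1} or \eqref{C2} fails. Then, for each of the properties (a) and (b), there is a safe initial state with $p(0)\in\intC$ for which no choice of $\alpha,\alpha',W_3$ both places the state in $\setC'$ and has that property.
\end{thm}

A path plan involves many ellipsoids, so it is useful to know which matrices $P$ serve all of them.

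\begin{cor}\label{cor:universal}
    For a given positive definite $P$, conditions \eqref{C1} and \eqref{C2} hold for every ellipsoid and every target in its interior if and only if $P_2=-kP_3$ for some $k>0$.
\end{cor}

\subsection{Discussion}

Corollary~\ref{cor:universal} includes every $P$ allowed in \cite{barbosa2020} whose blocks are multiples of the identity. For such $P$, the original theorem holds on every leg of a path plan with no further hypothesis.

As in \cite{barbosa2020}, the gains depend on the initial state, and feasibility is obtained on a sublevel set of $V$. Some bound on the velocity is unavoidable, since at $p=c$ the constraint \eqref{eq:cbf} reads $2v^TAv\le\alpha'(\alpha(1))$. Theorem~\ref{th:converse} provides some bad initial states and does not say that all are bad. Finally, Lipschitz continuity of the minimizer of \eqref{eq:qp} is a separate assumption in \cite{barbosa2020}, which we neither use nor prove.

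\section{Case Studies}
\label{sec:cases}

The first case study is a counterexample to \cite[Thm.~1]{barbosa2020} as printed. Let $n=2$, $\dot v=u$, $\goal=c=0$, $P_3=I$ and
\begin{equation*}
    A=\begin{bmatrix}4&7\\7&13\end{bmatrix},\quad
    P_1=\begin{bmatrix}2&0\\0&17\end{bmatrix},\quad
    P_2=-\begin{bmatrix}1&0\\0&4\end{bmatrix}.
\end{equation*}
Then $S=I$ and $K=\mathrm{diag}(1,4)$. Hence $P$ is positive definite with diagonal blocks, $P_2$ is negative definite, and \eqref{C1} holds.

Take the initial state $p=(2,-1)^T$, $v=(-3,3)^T$. There $w=(2,2)^T$, $z=(-1,-1)^T$ and $v^TAv=27$. Since $h=w^Tv=0$, we have $h'=0$, so the state lies in $\setC'$ for \emph{every} $\alpha$. Constraints \eqref{eq:cbf} and \eqref{eq:clf} become
\begin{equation*}
    u_1+u_2\le-27, \qquad u_1+u_2\ge-18+W_3 ,
\end{equation*}
which are incompatible for all $\alpha,\alpha',W_3$. Here $m(p)=-4$, so \eqref{C2} fails. The argument in \cite{barbosa2020} asserts that the two constraint normals cannot be opposite on $\boundC$. These normals are $w$ and $P_3z$, and at this state they are opposite.

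The second case study gives explicit gains for any ellipsoid and interior target, when the system starts at rest in $\setC$. Let $P_1=2I$, $P_2=-I$ and $P_3=I$, so that $K=S=I$, and use \eqref{eq:pd} with $a=1$ and $\nu=0$. For $\mu\ge1$, equations \eqref{eq:Vdot} and \eqref{eq:key} and the concavity of $h$ give
\begin{align*}
    \dot V&=-\|e\|^2+z^Te-\mu\|z\|^2\le-V,\\
    \dot h'+\mu h'&\ge\mu h(\goal)-2v^TAv .
\end{align*}
On $\Omega$ we have $\|v\|^2=\|z-e\|^2\le4V\le4\|e(0)\|^2$. The QP is therefore feasible on $\Omega$ with $W_3=V$, $\alpha(s)=s$ and $\alpha'(s)=\mu s$, where
\begin{equation*}
    \mu=\max\big\{1,\ 8\|A\|\,\|e(0)\|^2/h(\goal)\big\}.
\end{equation*}

\section{Conclusion}

For a fully actuated Lagrangian system with unbounded inputs and a target inside an ellipsoid, the QP of \cite{barbosa2020} can be made feasible from every safe initial state exactly when \eqref{C1} and \eqref{C2} hold. In that case a single PD law certifies feasibility, with linear rate functions. Input bounds, which limit the available gains, are a natural subject for further work.

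\section*{APPENDIX}

\emph{Proof of Theorem \ref{th:main}:}
We choose $a$, $\nu$ and $\mu$ in this order.

Let $L$ be a Lipschitz constant of the polynomial $m$ on $\setC$ for the norm $\|y\|_A:=(y^TAy)^{1/2}$. In this norm, each $p\in\setC$ is at distance $1-\|p-c\|_A\le h(p)$ from a point of $\boundC$. Hence \eqref{C2} gives $m\ge-Lh$ on $\setC$. Take $a\ge L+1$ so large that the initial state lies in $\setC'$. Then $m+ah\ge h$ on $\setC$.

Since $\Omega$ is compact and $h(\goal)>0$, we can take $\nu$ with $\nu h(\goal)>2v^TAv$ on $\Omega$. Concavity of $h$ gives $w^Te\ge h(\goal)-h(p)$. By \eqref{eq:key}, for every $\mu\ge\nu$ we have on $\Omega$
\begin{equation*}
    \dot h'+\mu h'\ge-2v^TAv+\nu h(\goal)+(\mu-\nu)h(p)>0 .
\end{equation*}

Finally, substituting \eqref{eq:pd} and $v=z-Ke$ into \eqref{eq:Vdot} gives
\begin{equation*}
    \dot V=-e^TSKe+z^TBe+z^TDz-\mu z^TP_3z ,
\end{equation*}
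where $D:=P_3(K-aI)$ and $B:=S-\nu P_3-DK$ do not depend on $\mu$. By \eqref{C1}, $e^TSKe\ge2\sigma\|e\|^2$ for some $\sigma>0$. Also $z^TBe\le\sigma\|e\|^2+\|B\|^2\|z\|^2/(4\sigma)$. As $P_3$ is positive definite, every sufficiently large $\mu\ge\nu$ gives $\dot V\le-W_3$ with $W_3:=\sigma(\|e\|^2+\|z\|^2)$.
\qed

\medskip
\emph{Proof of Corollary \ref{cor:loop}:}
By continuity, \eqref{eq:pd} satisfies both constraints on an open set containing $\Omega$. The closed loop is linear in $(e,v)$, so its solution exists on $[0,\infty)$. Before any first exit from that open set the solution is feasible, and so it lies in the closed set $\Omega$ by Sec.~\ref{sec:problem}. Hence there is no exit. Any feasible trajectory from the initial state stays in $\Omega\cap\setC'$, again by Sec.~\ref{sec:problem}. It converges exponentially because $W_3\ge\gamma V$ for some $\gamma>0$.
\qed

\medskip
\emph{Proof of Theorem \ref{th:converse}:}
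Suppose that $y^TSKy\le0$ for some $y\ne0$. Scale $y$ so that $\goal+y\in\intC$, and start at $(\goal+y,-Ky)$. There $z=0$, so \eqref{eq:Vdot} gives $\dot V\ge0$ for every input. Both (a) and (b) fail at the initial state.

Suppose now that $m(\bar p)<0$ for some $\bar p\in\boundC$. Let $p_s:=c+\sqrt{1-s}\,(\bar p-c)$, so that $h(p_s)=s$. Fix $\beta>0$ and $s_0\in(0,1)$ with $m(p_s)\le-2\beta$ for $s\in[0,s_0]$. We start at the position $p_\epsilon$, with $\epsilon\in(0,s_0]$ small. All constants below are independent of $\epsilon,\alpha,\alpha'$ and $W_3$.

\emph{Failure of (a).} For $s\in[0,s_0]$ and $r\in[0,\beta]$, consider the state
\begin{equation*}
    p=p_s,\quad v=-Ke-\lambda P_3^{-1}w,\quad \lambda:=\frac{-m(p_s)-r}{w^TP_3^{-1}w}.
\end{equation*}
These states form a compact set $\mathcal{N}$. On it $w^Tv=r$, $P_3z=-\lambda w$, and $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$. By \eqref{eq:Vdot}, there is a constant $M$ with $\dot V\ge-M-\lambda w^T\dot v$ on $\mathcal{N}$. Take as initial velocity a fixed positive multiple of $A(\bar p-c)$, so large that for all $\epsilon$ we have $\mathcal{N}\subset\Omega$ and, at the initial state, $w^Tv\ge\beta$.

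If the initial state lies in $\setC'$, then $\alpha(\epsilon)\ge\beta$. The mean value theorem for $\alpha^2$ on $[0,\alpha^{-1}(\beta)]$ yields $s\in(0,\epsilon)$ with
\begin{equation*}
    \alpha(s)\le\beta,\qquad \alpha(s)\,\frac{d\alpha}{dh}(s)\ge\frac{\beta^2}{2\epsilon}.
\end{equation*}
The state of $\mathcal{N}$ with this $s$ and with $r=\alpha(s)$ has $h'=0$, so it belongs to $\Omega\cap\setC'$. There \eqref{eq:cbf} forces $-w^T\dot v\ge\beta^2/(2\epsilon)$. Thus $\dot V\ge-M+\lambda_0\beta^2/(2\epsilon)>0$ for small $\epsilon$, which violates \eqref{eq:clf}.

\emph{Failure of (b).} Choose instead the initial velocity with $z(0)=0$, so that $V_0\le\max_{p\in\setC}\frac12e^TSe$. Suppose that this state lies in $\setC'$ and that a feasible trajectory from it exists on $[0,\infty)$. The trajectory stays in $\Omega$, so its speed is bounded by a constant and $\|p(t)-p(0)\|=O(t)$. By \eqref{eq:square} and $V\le V_0$,
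\begin{equation*}
    z^TP_3z\le e(0)^TSe(0)-e^TSe=O(t).
\end{equation*}
Therefore $\dot h=m(p)-w^Tz\le-2\beta+O(\sqrt t)$ for $t\le1$, and so $\dot h\le-\beta$ on $[0,T]$ for a constant $T>0$. For $\epsilon<\beta T$ this gives $h(p(T))<0$, a contradiction.
\qed

\medskip
\emph{Proof of Corollary \ref{cor:universal}:}
The relation $P_2=-kP_3$ is equivalent to $K=kI$. For such $K$, condition \eqref{C1} holds exactly when $k>0$. In that case concavity of $h$ gives $m=k\,w^Te\ge kh(\goal)>0$ on $\boundC$, so \eqref{C2} holds as well.

If $K$ is not a multiple of $I$, there is $y$ such that $y$ and $Ky$ are linearly independent. Choose $q$ with $q^Ty=1$ and $q^TKy<0$. Put $\Pi:=I-yq^T$ and $A:=qq^T+\Pi^T\Pi$. This matrix is positive definite, because $q^T\xi=0$ implies $\Pi\xi=\xi$. Since $\Pi y=0$, we have $Ay=q$ and $y^TAy=1$. With $c=\goal=0$, the point $y$ lies on $\boundC$ and $m(y)=2q^TKy<0$, so \eqref{C2} fails.
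\qed

\end{document}
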